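# Technical Note—Minimax Linear Programs with Individually Symmetric Coefficients: A Devil's Staircase

Claude

*Autonomous unpublished manuscript*

We study a linear program with simple recourse in which each random $a_{ij}$ is symmetric about its mean and each row has a known mean and covariance matrix. For a row with two uncorrelated or positively correlated random terms, we determine the worst-case expected excess exactly. If the correlation lies in $[0,1/2)$, its derivative with respect to the right-hand side is, in the upper tail, a devil's staircase with a step at every rational level in $(-1/5,0)$. Consequently no semidefinite program represents it. For three or more terms with equal variances and equal correlations, we solve the problem at an infinite sequence of levels. We obtain the same impossibility for an explicit range of correlations, which includes three uncorrelated terms.

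---

WHEN THE coefficients of a linear program are random, symmetry is a natural assumption to add to known means and variances. Jagannathan [5] maximizes $E(S-t)^+$ over the class $\Gamma$ of distributions with given mean and variance, where the answer is Scarf's bound [13], and over its symmetric subclass $\Gamma_s$. Each formula gives an elementary convex deterministic equivalent. For random $a_{ij}$, however, his symmetry assumption concerns the combination $a_i'x$. A modeler is more likely to know that each $a_{ij}$ is symmetric, and a sum of dependent symmetric variables need not be symmetric. We ask what the minimax objective is under this entry-by-entry assumption.

Popescu [11] shows that the formula for $\Gamma$ is exact for random vectors with given mean and covariance. Yu et al. [14] prove the corresponding result for centrally symmetric vectors. Popescu [10] and Liu, Zhang and Zuo [7] treat more general bounds for one symmetric variable. The work closest to our question is that of Rubin and Sellke [12], who prove that every law with mean zero is the law of a sum of two symmetric variables, with no restriction on their variances. Kagan et al. [6] find the least variance of a variable whose addition makes a binary variable symmetric. We know of no earlier determination of the worst case under symmetric marginals and a given covariance matrix, even for two terms.

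We reduce the problem to that of arranging mutually repelling particles on a tree. With two terms the tree is a line. That evenly spread arrangements are optimal on a line, and produce a devil's staircase, is known in physics from Hubbard [4], Pokrovsky and Uimin [9], and Bak and Bruinsma [1]. We prove directly the version needed here, which has two alternating kinds of bond. For more terms we adapt the polynomial method of Delsarte [3] and Cohn and Kumar [2]. Flows, Green's functions and mass transport are standard tools [8].

Section 1 gives the reduction. Section 2 solves the case of two terms, and Section 3 treats three or more. Section 4 draws the consequences for the stochastic program.

## 1. PRELIMINARY RESULTS

Call $Z=(Z_1,\dots,Z_n)$, $n\ge2$, *admissible* if it has a prescribed covariance matrix and each $Z_j$ is symmetric about zero. Put $S=\sum Z_j$. The prescribed variances $\sigma_j^2$ of $Z_j$ and $\sigma^2$ of $S$ are assumed positive. When all the correlations are equal, as they are for $n=2$, we denote them by $\rho$. Define
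$$M(t)=\sup E(S-t)^+,\qquad h(p)=\sup E(SI).$$
The first supremum is over admissible $Z$. The second is over joint laws of an admissible $Z$ and a $\{0,1\}$-valued $I$ with $EI=p$.

Mixing laws shows that $h$ is concave. Replacing $(Z,I)$ by $(-Z,1-I)$ shows that $h(p)=h(1-p)$. A normal $Z$ shows that $h>0$ on $(0,1)$. Schwarz's inequality, applied to $E[S(I-p)]$ and to $E(Z_j^+I)$, gives
$$h(p)\le\sigma\sqrt{p(1-p)},\qquad h(p)\le\Big(\sum\sigma_j\Big)\sqrt{p/2}. \tag{1}$$
The first bound ignores symmetry, and the second ignores the correlations. In particular, $h$ is continuous on $[0,1]$.

If a pair $(Z,I)$ attains the second bound, then $Z_j^+=\sigma_jI/\sqrt{2p}$ for every $j$. All the $Z_j$ are then nonpositive where $I=0$, so $EZ_iZ_j\ge\sigma_i\sigma_j/2$. Thus *the second bound is strict if $h(p)$ is attained and $\rho<1/2$.*

Since $(S-t)^+$ is the larger of the two possible values of $(S-t)I$,
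$$M(t)=\max_{0\le p\le1}\,[h(p)-tp]. \tag{2}$$
We say that $h$ has a *corner* at $p$ if $h'(p-)>h'(p+)$. In that case $M$ is affine, with slope $-p$, on the interval $[h'(p+),h'(p-)]$. If $g\ge h$, $g(p)=h(p)$ and $g'(p-)>g'(p+)$, then $h$ has a corner at $p$.

A *system* is a probability space with measure-preserving involutions $T_1,\dots,T_n$ and a $\{0,1\}$-valued function $I$ of mean $p$. We also write $T_j$ for the self-adjoint unitary operator $f\mapsto f\circ T_j$ on $L^2$, and put $P_j=(1-T_j)/2$. A *flow* is a vector $Z$ of $L^2$ functions with $T_jZ_j=-Z_j$ for every $j$. The components of a flow are symmetric.

Let $W$ be the group generated by the letters $1,\dots,n$, subject only to the relations $jj=e$. Its elements are the words with no two consecutive letters equal, and $|w|$ denotes length. Joining $w$ to $wj$ by an edge of color $j$ makes $W$ an $n$-regular tree. Left multiplication preserves edges and colors. For $w=j_1\cdots j_k$ put $T_w=T_{j_1}\cdots T_{j_k}$.

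**LEMMA 1.** *Every pair $(Z,I)$ with symmetric, square-integrable $Z_j$ is realized in law by a flow in some system.*

*Proof.* Let $X=(Z,I)$ have law $\nu$. Given $X$, draw $X'$ from $\nu$ conditioned on $Z_j'=-Z_j$. Because $Z_j$ is symmetric, $(X,X')$ and $(X',X)$ have the same law.

Now draw $X_e$ from $\nu$ and generate $(X_w)_{w\in W}$ outward from $e$, using this transition on every edge of color $j$. The transitions are reversible, so the resulting law does not depend on the starting vertex. It is therefore preserved by the involutions $(T_jX)_w=X_{jw}$. The coordinates of $X_e$ give the required flow and indicator. ∎

For $\gamma\in(0,\infty)^n$ define
$$G=\Big[1+\sum\gamma_j(1-T_j)\Big]^{-1}.$$
This operator is self-adjoint and fixes the constants.

**LEMMA 2.** *In any system, the maximum of $\langle I,S\rangle$ over flows satisfying*
$$\|Z_j\|\le\sigma_j\quad(j=1,\dots,n),\qquad\|S\|\le\sigma \tag{3}$$
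*is attained, and its square equals*
$$\inf_\gamma\Big(\sigma^2+\sum\frac{\sigma_j^2}{2\gamma_j}\Big)\big(p-\langle I,GI\rangle\big). \tag{4}$$
*If the $\sigma_j$ are equal, and every permutation of the $T_j$ is induced by an automorphism of the space preserving $I$, then equal $\gamma_j$ suffice in (4).*

*Proof.* The feasible set is weakly compact, and $Z=0$ satisfies (3) strictly. Hence the maximum is attained and Lagrange duality holds. Positive multipliers suffice, since adding $\varepsilon$ to each raises the dual function by at most $O(\varepsilon)$.

Write the multipliers as $\mu$ and $\mu_j=\mu/(2\gamma_j)$. The concave function
$$\langle I,S\rangle-\mu\|S\|^2-\sum\mu_j\|Z_j\|^2$$
is maximized over flows when $P_j(I-2\mu S)=2\mu_jZ_j$ for all $j$. These equations hold for $Z_j=\gamma_jP_jGI/\mu$, because then $2\mu S=I-GI$. The dual function is therefore
$$\mu\Big(\sigma^2+\sum\frac{\sigma_j^2}{2\gamma_j}\Big)+\frac{p-\langle I,GI\rangle}{4\mu}.$$
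Minimizing over $\mu$ gives (4). Under the last hypothesis the dual function is convex and symmetric in $(\mu_1,\dots,\mu_n)$, so these multipliers can be replaced by their average. ∎

The next lemma recovers the prescribed covariance matrix from the inequalities (3).

**LEMMA 3.** *Suppose that either* (a) *$n=2$ and $\rho\ge0$, or* (b) *the $\sigma_j$ are equal and the correlations are equal. Let $0<p\le1/2$. If the $Z_j$ are symmetric and satisfy (3), then some admissible pair with the same $p$ has a value of $E(SI)$ at least as large.*

*Proof.* Let $\xi$ equal $\pm(2p)^{-1/2}$ with probability $p$ each, and zero otherwise. The vector $(\sigma_j\xi)_j$, with the indicator of $\{\xi>0\}$, gives the value $(\sum\sigma_j)\sqrt{p/2}$. This is the largest value possible for symmetric components with $\|Z_j\|\le\sigma_j$. Its sum has norm $\sum\sigma_j\ge\sigma$. By mixing with this law we may assume that $\|S\|=\sigma$.

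In case (b), permute the components at random. Then add an independent, exchangeable, centered normal vector with sum zero, scaled to bring the variances up to $\sigma_j^2$. The result is admissible, and $(S,I)$ is unchanged.

In case (a), add an independent centered normal vector with sum zero until one variance is correct, say $\|Z_2\|=\sigma_2$. Since $\|Z_1\|\le\sigma_1$ and $\|S\|=\sigma$, we have $\langle Z_1,Z_2\rangle\ge\rho\sigma_1\sigma_2\ge0$. Realize $Z$ as a flow by Lemma 1, and put
$$Z_1'=Z_1+2P_1Z_2,\qquad Z_2'=T_1Z_2 .$$
Then $T_1Z_1'=-Z_1'$, and $Z_2'$ has the law of $Z_2$, so both are symmetric. Their sum is $S$, and
$$\langle Z_1',Z_2'\rangle=-\langle Z_1,Z_2\rangle-2\|P_1Z_2\|^2\le0 .$$
Some mixture of the laws of $(Z,I)$ and $(Z',I)$ thus has covariance $\rho\sigma_1\sigma_2$. Its second component and its sum have the prescribed variances, and hence so does its first component. ∎

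**LEMMA 4.** *Let $0<\lambda_j<1$, and suppose that $m=1-\sum\lambda_j/(1+\lambda_j)$ is positive. Put $\gamma_j=\lambda_j/[m(1-\lambda_j^2)]$, and let $\lambda_w$ be the product of the $\lambda_j$ over the letters of $w$. Then*
$$G=m\sum_{w\in W}\lambda_wT_w .$$
*Every $\gamma\in(0,\infty)^n$ arises in this way.*

*Proof.* By induction on $k$, the sum of $\lambda_w$ over the words of length at most $k$ that begin with $j$ is at most $\lambda_j/[m(1+\lambda_j)]$. So $R=\sum\lambda_wT_w$ converges in norm.

Let $R_j$ be the part of $R$ coming from words that begin with $j$. Then $R_j=\lambda_jT_j(R-R_j)$, which gives
$$R_j=\Big[\frac{\lambda_j}{1+\lambda_j}-m\gamma_j(1-T_j)\Big]R.$$
Hence $1=R-\sum R_j=mG^{-1}R$.

Given $\gamma$, let $\lambda_j(m)\in(0,1)$ solve $\lambda/(1-\lambda^2)=m\gamma_j$. The continuous function $m+\sum\lambda_j(m)/(1+\lambda_j(m))$ increases from $0$ to $\infty$, so it takes the value $1$. ∎

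## 2. TWO RANDOM $a_{ij}$ ELEMENTS

Let $n=2$. Write $\omega(y)=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part of $y$. An integer-valued variable $Y$ with mean $y$ satisfies $E(Y-\lfloor y\rfloor)(Y-\lfloor y\rfloor-1)\ge0$. Equivalently,
$$\operatorname{Var}Y\ge\omega(y), \tag{5}$$
with equality if $Y$ takes only the values $\lfloor y\rfloor$ and $\lfloor y\rfloor+1$.

For $\lambda\in(0,1)^2$ we have $m=(1-\lambda_1\lambda_2)/[(1+\lambda_1)(1+\lambda_2)]$. For $l\ge1$ define
$$s_{2l-1}=(\lambda_1\lambda_2)^{l-1}(1-\lambda_1)(1-\lambda_2),\qquad s_{2l}=\tfrac12(\lambda_1\lambda_2)^{l-1}\big[\lambda_1(1-\lambda_2)^2+\lambda_2(1-\lambda_1)^2\big],$$
and put
$$A(\lambda)=\sigma^2+m\sum_{j=1}^2\sigma_j^2\,\frac{1-\lambda_j^2}{2\lambda_j},\qquad B(\lambda,p)=p(1-p)-m\sum_{L\ge1}s_L\,\omega(Lp).$$

**THEOREM 1.** *If $\rho\ge0$ or $\sigma_1=\sigma_2$, then $h(p)$ is attained for every $p$, and*
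$$h(p)^2=\inf_{\lambda\in(0,1)^2}A(\lambda)B(\lambda,p). \tag{6}$$

*Proof.* Both sides are unchanged by $p\mapsto1-p$ and vanish at $p=0$, so let $0<p\le1/2$. Take any system. Put $\eta=I-p$ and $\eta_w=T_w\eta$, so that
$$p-\langle I,GI\rangle=p(1-p)-\langle\eta,G\eta\rangle.$$

The tree $W$ is now a doubly infinite path whose edges alternate in color. Retain the edges independently, those of color $j$ with probability $\lambda_j$. For a finite interval $J$ of vertices, let $\Pr(J)$ be the probability that $J$ is a connected component. Since $\lambda_w$ is the probability that $w$ is connected to $e$, Lemma 4 gives
$$\langle\eta,G\eta\rangle=m\sum_{J\ni e}\Pr(J)f(J,e),\qquad f(J,u)=\sum_{w\in J}\langle\eta_u,\eta_w\rangle .$$
We have $f(J,u)=f(u^{-1}J,e)$. Moreover, $(J,u)\mapsto(u^{-1}J,u^{-1})$ is a bijection of the pairs with $e,u\in J$, and it preserves $\Pr(J)$ and $|J|$. We may therefore replace $f(J,e)$ by the average of $f(J,u)$ over $u\in J$:
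$$\langle\eta,G\eta\rangle=m\sum_{J\ni e}\frac{\Pr(J)}{|J|}\operatorname{Var}\Big(\sum_{w\in J}T_wI\Big). \tag{7}$$

There are $L$ intervals of $L$ vertices containing $e$. For odd $L$ each has probability $s_L$. For even $L$, half have both boundary edges of color 1 and half have both of color 2, and the average probability is $s_L$. In particular $\sum Ls_L=1$. The inner sum in (7) is integer-valued with mean $|J|p$, so (5) yields
$$p-\langle I,GI\rangle\le B(\lambda,p). \tag{8}$$
Lemmas 1, 2 and 4 now show that $h(p)^2\le\inf AB$.

For the converse, take the circle $\mathbb R/\mathbb Z$ with the reflections $T_1u=p-u$ and $T_2u=-p-u$. Let $I$ be the indicator of $(-p/2,p/2)$, and put $I_k(u)=I(u-kp)$. Then $T_1I_k=I_{1-k}$ and $T_2I_k=I_{-1-k}$. As $w$ runs along the path $\dots,21,2,e,1,12,\dots$, the function $T_wI$ therefore runs through $\dots,I_{-2},I_{-1},I_0,I_1,I_2,\dots$.

These are the indicators of abutting arcs of length $p$. Any $L$ consecutive arcs cover almost every point either $\lfloor Lp\rfloor$ or $\lfloor Lp\rfloor+1$ times. Thus (8) is an equality in this system for every $\lambda$. Lemma 2 supplies a flow satisfying (3) with value $(\inf AB)^{1/2}$, and Lemma 3 converts it into an admissible pair. ∎

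**COROLLARY 1.1.** *Let $\sigma_1=\sigma_2$, $\rho=0$ and $0<p<1$.*

(a) *We have $h(p)^2=\sigma^2\inf_{0<r<1}\Phi(r,p)$, where*
$$\Phi(r,p)=\sum_{k\ge1}\frac{4\sin^4\pi kp}{\pi^2k^2(1-r\cos2\pi kp)} .$$

(b) *The equality $h(p)=\sigma\sqrt{p(1-p)}$ holds if and only if $6p(1-p)\ge1-q^{-2}$. Here $q$ is the denominator of $p$ in lowest terms, and $q=\infty$ if $p$ is irrational.*

(c) *As $t\to\infty$, $M(t)\sim(\sqrt2-1)\sigma^2/(2t)$.*

*Proof.* (a) The map $u\mapsto-u$ interchanges the two reflections and preserves $I$, so we may take $\lambda_1=\lambda_2=\lambda$. Then $m=(1-\lambda)/(1+\lambda)$, $A=\sigma^2(1+\lambda^2)/(2\lambda)$, and $GI=m\sum_k\lambda^{|k|}I_k$. Parseval's identity gives
$$B=\sum_{k\ne0}\frac{\sin^2\pi kp}{\pi^2k^2}\cdot\frac{2\lambda(1-\cos2\pi kp)}{1-2\lambda\cos2\pi kp+\lambda^2}.$$
Now put $r=2\lambda/(1+\lambda^2)$.

(b) The function $\Phi$ is convex in $r$. By dominated convergence, $\Phi(1-,p)=p(1-p)$ and
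$$\frac{\partial\Phi}{\partial r}(1-,p)=\sum_{k\ge1,\ kp\notin\mathbb Z}\frac{\cos2\pi kp}{\pi^2k^2}=\frac16-p(1-p)-\frac1{6q^2}.$$
The infimum equals $p(1-p)$ exactly when this derivative is nonpositive.

(c) As $p\to0$, we have $\omega(Lp)/p\to L$ and $\omega(Lp)/p\le L$. Hence $B/p\to1-m$, and $\Phi/p\to(1+\lambda^2)/(1+\lambda)$. The limit has the strict interior minimum $2\sqrt2-2$ at $\lambda=\sqrt2-1$. By convexity in $r$ the infima converge, so $h(p)^2\sim(2\sqrt2-2)\sigma^2p$. The maximizer in (2) is at most $\sigma^2/t^2$ by (1), and the result follows. ∎

*Remark.* The constant in (c) is $0.207\ldots$, against $1/8$ for $\Gamma_s$ and $1/4$ for $\Gamma$. The levels in (b) consist of the interval $p(1-p)\ge1/6$ and the isolated fractions $k/q$ that solve Pell's equation $(q-3k)^2-3k^2=1$. These are $1/5,\ 4/19,\ 15/71,\dots$ and their complements.

**THEOREM 2.** *Under the hypothesis of Theorem 1, $h$ has a corner at every rational $p\in(0,1/2]$ at which both bounds (1) are strict. If $0\le\rho<1/2$, this includes every rational $p\in(0,1/5)$.*

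*Proof.* Take a minimizing sequence in (6) converging to $\lambda^*\in[0,1]^2$. The function $B$ extends continuously to all of the square except $(1,1)$. We exclude three possibilities, using the identity $2\omega(p)-\omega(2p)/2=p$.

(i) If $\lambda^*=(1,1)$, then $m\to0$ and $B\to p(1-p)$, while $A\ge\sigma^2$. This contradicts the strictness of the first bound.

(ii) If $\lambda^*=(0,0)$, then $A\sim\sum\sigma_j^2/(2\lambda_j)$ and $B\sim(\lambda_1+\lambda_2)p$. By Schwarz's inequality, $\liminf AB\ge(\sigma_1+\sigma_2)^2p/2$. This contradicts the strictness of the second bound.

(iii) If exactly one coordinate vanishes, say $\lambda_1^*=0$, then $A\to\infty$ and $B\to p\lambda_2^*/(1+\lambda_2^*)>0$. The sequence is then not minimizing.

Hence $0<\lambda_1^*\lambda_2^*<1$. At $\lambda^*$ we have $m>0$, $\sum Ls_L=1$, and $s_L>0$ for every even $L$. By continuity, $g=[A(\lambda^*)B(\lambda^*,\cdot)]^{1/2}$ majorizes $h$, and $g(p)=h(p)>0$.

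The function $\omega$ is 1-Lipschitz. It is smooth except at the integers, where its slope rises by 2. One-sided derivatives of $B$ may therefore be taken term by term. If $p$ has denominator $q$, the slope of $B(\lambda^*,\cdot)$ falls at $p$ by
$$2m\sum_{q\mid L}Ls_L>0 .$$
So $g$, and with it $h$, has a corner at $p$.

Now let $0\le\rho<1/2$ and $p<1/5$. The second bound is strict because $h(p)$ is attained. Since $\sigma_1^2+\sigma_2^2\le\sigma^2$, taking $\lambda_1=\lambda_2$ in (6) gives $h(p)^2\le\sigma^2\inf_r\Phi(r,p)$. Here $q\ge6$, so
$$6p(1-p)<24/25<35/36\le1-q^{-2}.$$
By Corollary 1.1 the first bound is strict too. ∎

**COROLLARY 2.1.** *Let $0\le\rho<1/2$. There is a $t_0\le2\sigma$ such that $M'$ is a devil's staircase on $(t_0,\infty)$. That is, $M'$ is continuous, nondecreasing, and locally constant on a dense open set. It takes every rational value in $(-1/5,0)$ on an interval of positive length.*

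*Proof.* Put $t_0=h'(1/5-)$, which is at most $5h(1/5)\le2\sigma$. For $t>t_0$ every maximizer in (2) lies in $[0,1/5)$. The corners are dense there, so $h$ is strictly concave and the maximizer $p(t)$ is unique. Thus the convex function $M$ is continuously differentiable, with $M'=-p(t)$.

Each rational corner gives an interval on which $p(t)$ is constant. On any given interval, $p(t)$ is either constant or passes through a rational value. Hence the intervals of constancy are dense. ∎

*Remark.* The constants $1/5$ and $1/2$ cannot be increased. By Corollary 1.1(b), $h$ can meet the first bound at $p=1/5$, so $1/5$ is the limit of the range on which both bounds are always strict. If $\rho\ge1/2$ and $p\le1/3$, take disjoint events $\Omega_0,\Omega_1,\Omega_2$ of probability $p$, and put $I=1_{\Omega_0}$ and $Z_j=\sigma_j(1_{\Omega_0}-1_{\Omega_j})/\sqrt{2p}$. Lemma 3 then gives $h(p)=(\sigma_1+\sigma_2)\sqrt{p/2}$, which has no corners in $(0,1/3)$.

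## 3. THREE OR MORE RANDOM $a_{ij}$ ELEMENTS

Let $n\ge3$, let every $\sigma_j$ equal 1, and let all the correlations equal $\rho$. Then $\sigma^2=n[1+(n-1)\rho]$. For $K\ge1$, the number of words of length at most $K$ is
$$N_K=1+n\,\frac{(n-1)^K-1}{n-2}.$$
For $z>n$ put $r_K=1/(z-n+1)$, and $r_k=1/[z-(n-1)r_{k+1}]$ for $k=K-1,\dots,1$.

**THEOREM 3.** *For $p=1/N_K$ the value $h(p)$ is attained, and*
$$h(p)^2=p\,\inf_{z>n}\Big[\sigma^2+\frac{n(z-n)}2\Big]\frac{n(1-r_1)}{z-nr_1}. \tag{9}$$
*If*
$$\frac{n^2-4n+2}{2(n-1)^2}<\rho<\frac12, \tag{10}$$
*then $h$ has a corner at $1/N_K$ for all sufficiently large $K$.*

For $n=3$, condition (10) reads $-1/8<\rho<1/2$.

*Proof.* We first obtain a bound valid in every system and for every $p$. Put $U=\sum T_j$ and $\gamma_j=1/(z-n)$, so that $G=(z-n)(z-U)^{-1}$. We have $\sum_{|w|=k}T_w=F_k(U)$, where
$$F_0=1,\quad F_1=y,\quad F_2=y^2-n,\quad F_{k+1}=yF_k-(n-1)F_{k-1}\quad(k\ge2).$$
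The polynomials $D_k(y)=[F_k(z)-F_k(y)]/(z-y)$ satisfy $D_0=0$, $D_1=1$, and
$$D_{k+1}-D_k=F_k+(z-n)D_k+(n-1)(D_k-D_{k-1})\qquad(k\ge1).$$
By induction, $D_k-D_{k-1}$ and $D_k$ are nonnegative combinations of $F_0,\dots,F_{k-1}$.

Put $Q=\sum_{k\le K}F_k$ and $D=\sum_{k\le K}D_k$. Then $Q(z)=N_K+(z-n)D(n)>0$, and
$$Q(z)^2G=(z-n)H+Q(U)\,G\,Q(U),\qquad H=D(U)[Q(z)+Q(U)].$$
The operator $H$ has an expansion $\sum_{|w|<2K}H_wT_w$, with nonnegative coefficients that do not depend on the system. Hence $\langle I,HI\rangle\ge H_ep$.

The function $Y=Q(U)I$ is integer-valued with mean $N_Kp$. The operator $G$ fixes the constants and satisfies $G\ge(z-n)/(z+n)$. By (5),
$$Q(z)^2\langle I,GI\rangle\ge(z-n)H_ep+(N_Kp)^2+\frac{z-n}{z+n}\,\omega(N_Kp). \tag{11}$$

Next we construct a system with $p=1/N_K$ in which (11) is an equality. Take the uniform measure on the words of length at most $K$. Let $T_j$ send $w$ to $wj$ if $|wj|\le K$, and fix $w$ otherwise. Let $I$ be the indicator of $e$.

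Applying the letters of a word in succession traces a walk. The walk can pause only at depth $K$, and between pauses it never backtracks. A walk that pauses and ends at $e$ has at least $K+1$ steps, and at least $2K+1$ if it also starts at $e$. From each point there is exactly one walk to $e$ without a pause. It follows that $Y\equiv1$ and that $\langle I,T_wI\rangle=0$ for $1\le|w|\le2K$. So equality holds in (11) for every $z$.

Permutations of the letters are automorphisms of this system, so equal $\gamma_j$ suffice in (4). Lemmas 1–3 and (11) now show that $h(1/N_K)$ is attained and that its square is the value of (4) in this system.

Here $GI$ has a common value $\varphi_k$ at depth $k$. The equation $(z-U)GI=(z-n)I$ gives $\varphi_k=r_k\varphi_{k-1}$ and $\varphi_0=(z-n)/(z-nr_1)$. Since $\langle I,GI\rangle=p\varphi_0$, we obtain (9).

Finally assume (10). The second bound in (1) is strict at $1/N_K$, because $\rho<1/2$. For the first bound, apply Lemma 4 with all $\lambda_j=\lambda<1/(n-1)$. In every system $\langle I,GI\rangle\ge mp$, so
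$$h(p)^2\le p(1-m)\Big[\sigma^2+m\,\frac{n(1-\lambda^2)}{2\lambda}\Big].$$
As $\lambda\uparrow1/(n-1)$, we have $m\downarrow0$, and the coefficient of $m$ in the bracket tends to $n^2(n-2)/[2(n-1)]$. By (10) this limit is less than $\sigma^2$. Hence $h(p)^2\le\kappa\sigma^2p$ for some $\kappa<1$ and all $p$. The first bound is thus strict for $0<p<1-\kappa$.

At $p=1/N_K$ the expression minimized in (9), including the factor $p$, tends to $n^2p/2$ as $z\to\infty$. It tends to $\sigma^2p(1-p)$ as $z\downarrow n$, since $G$ then tends to the projection onto the constants. These limits are the squares of the two bounds (1). For large $K$ the infimum is therefore attained at some $z\in(n,\infty)$.

For this $z$, substituting (11) in (4) gives a majorant of $h^2$ that is exact at $1/N_K$. It is a polynomial in $p$ minus a positive multiple of $\omega(N_Kp)$. Its slope falls at $1/N_K$, so $h$ has a corner there. ∎

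## 4. THE DETERMINISTIC EQUIVALENT

Consider the simple recourse model of [5],
$$\min\ c'x+E\sum(\alpha_iz_i^++\beta_iz_i^-),\qquad a_i'x+z_i^+-z_i^-=b_i,\quad x\in X,$$
where $X$ is a polyhedron and $\alpha_i+\beta_i\ge0$. Suppose we know only the mean $\bar a_i$ and the covariance matrix of each row, and that each $a_{ij}$ is symmetric about its mean. Let $M_i(x,\cdot)$ be the function $M$ for the terms $Z_j=x_j(a_{ij}-\bar a_{ij})$. The minimax solutions are the optimal solutions of
$$\min\ c'x+\sum\{\alpha_iy_i+(\alpha_i+\beta_i)M_i(x,y_i)\},\qquad\bar a_i'x+y_i=b_i,\quad x\in X.$$
This program is convex, since each $M_i$ is a supremum of convex functions.

For a row with two uncorrelated random elements, (2) and (6) give $M_i$ whenever both corresponding components of $x$ are nonzero. Otherwise there is at most one random term, and the formula for $\Gamma_s$ in [5] applies. The same holds for two positively correlated elements when $x\ge0$. In contrast with the formulas for $\Gamma$ and $\Gamma_s$, this objective has no finite algebraic description.

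**THEOREM 4.** *Suppose that $n=2$ and $0\le\rho<1/2$, or that $n\ge3$ and the terms have equal variances and a common correlation satisfying (10). Then the epigraph of $M$ is not the projection of a set defined by finitely many polynomial equations and inequalities. In particular, it has no linear, second-order cone, or semidefinite representation.*

*Proof.* Otherwise, by the Tarski–Seidenberg theorem, the set of slopes that $M$ has on intervals of positive length would be a finite union of points and intervals. This set is countable, because different slopes occupy intervals with disjoint interiors. It is infinite by Theorem 2 or Theorem 3, a contradiction. ∎

The staircase also appears in the decisions. Fix $x$ and choose the slack $y$ of one row freely, with $\alpha,\beta>0$, and put $p=\alpha/(\alpha+\beta)$. By (2), the minimax recourse cost is $(\alpha+\beta)h(p)$, and the minimax choices of $y$ form the interval $[h'(p+),h'(p-)]$. For two terms with $0\le\rho<1/2$, the minimax decision therefore jumps at every rational cost ratio $\beta/\alpha>4$.

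*Remark.* We have not determined $h$ for two negatively correlated terms of unequal variance. For $n\ge3$, our exact values require equal variances and equal correlations, and cover only the levels $1/N_K$ and their complements.
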